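\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Best designs for exact selection with the LASSO]
{Best designs for exact selection in high dimensional regression with the LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider variable selection with the LASSO in the model
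\[ y=X\beta+z, \]
where $X\in\R^{n\times p}$ has unit columns and $z$ is Gaussian noise. As the noise vanishes, the LASSO finds the signs of every vector with support $S$ if and only if $S$ satisfies the irrepresentable condition. We ask for the least $n$ such that some design, incoherent, clustered or otherwise, satisfies this condition on half of the supports of size $s$.

We prove that this number has the order of $\min\{p,\,s\log p,\,s^2\}$ when $p$ is at most a fixed power of $s$ and when $\log p\ge s\log s$. In all other cases it is within a factor $O(\log s)$ of this expression. The term $s^2$ is attained, for every $p$, by a Gaussian mixture design with orthogonal clusters.

We also give two lower bounds for random supports with random signs. One of them concerns unnormalized designs with independent $\mathcal N(0,\Sigma)$ rows. It states that if $s\to\infty$ and $s\le p/2$, consistent selection requires $n\ge(2-o(1))s\log p$, whatever the covariance $\Sigma$.
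\end{abstract}

\maketitle

\section{Introduction}

This paper is about the number of observations needed by the LASSO to select the right variables in the regression problem $y=X\beta+z$. Here $X\in\R^{n\times p}$, the vector $\beta$ has $s$ nonzero entries, and $z\sim\mathcal N(0,\sigma^2I)$. The LASSO \cite{Tib} solves, for some $\lambda>0$,
\begin{equation}\label{lasso}
\min_{b\in\R^p}\ \frac12\|y-Xb\|_2^2+\lambda\|b\|_1 .
\end{equation}
We say that it \emph{selects exactly} if the solution is unique and has the support and the signs of $\beta$.

At small noise, exact selection is governed by the irrepresentable condition \cite{Fuchs,Tropp,ZY}. Two classes of designs are well understood. For independent standard Gaussian entries, Wainwright \cite{Wai} located the threshold at $n\approx2s\log(p-s)$. His bounds for correlated rows involve parameters of the covariance, and degenerate with it. For deterministic designs, Cand\`es and Plan \cite{CP} showed that small coherence and small operator norm give exact selection for most supports and signs, with $n$ of order $s\log p$; see also \cite{BMW}.

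Assoweh, Caron and Chr\'etien \cite{ACC} proposed to give up the incoherence of $X$, and to draw its columns from a mixture with incoherent centers. They studied prediction, which is now known to tolerate very general correlations \cite{BRGZ,DHL,CMS}. One might expect clusters to be only harmful for selection, but they can help. Barvinok, Lee and Novik \cite{BLN} built centrally symmetric polytopes of dimension $s^{1+o(1)}$, with arbitrarily many vertices, in which most sets of $s$ vertices span a face. In other words, noiseless $\ell_1$ minimization can recover most sparse vectors from a number of observations that does not depend on $p$. We will see that a simple mixture design does the same for exact selection, with $n=O(s^2)$. So $s\log p$ is not a universal lower bound, and the question is what is.

The lower bounds for arbitrary matrices that we know of do not answer this question. They require success on every support \cite{LN}, or a quantitative error bound in the presence of noise \cite{DIPW,CLTZ}. A clustered design fails on some supports, and satisfies the irrepresentable condition on the others with an arbitrarily small margin.

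\medskip
\begin{center}
\textit{Except in Theorem \ref{gauss} and its proof, every column of $X$ has Euclidean norm one.}
\end{center}
\medskip

Our objective is to bound $n$ from below without any margin, and to match the bounds by constructions. In particular, if $p$ is polynomial in $s$, no design makes half of the supports irrepresentable with $o(\min\{p,s\log p\})$ observations. The main idea is the following. The irrepresentable condition bounds the coefficients in the regression of an outside column on the support. For unit columns, it also bounds the coefficients of the reverse regressions. After a suitable change of the law of the support, found by a fixed point argument, the expected reverse coefficients form a matrix of rank at most $n$ with a large trace and a small Frobenius norm.

\section{Known results on exact selection}

\subsection{Background}

We write $[p]=\{1,\dots,p\}$, $T+i=T\cup\{i\}$ and $T-i=T\setminus\{i\}$. The letters $c$ and $C$ without subscript denote positive absolute constants. Let $R_T$ be the orthogonal projection onto the orthogonal complement of the span of $X_T$. When $X_S$ is injective, set
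\[ c_S(j)=(X_S^tX_S)^{-1}X_S^tX_j\in\R^S . \]
When $R_TX_j\ne0$, set
\[ w_j^T=\frac{R_TX_j}{\|R_TX_j\|_2^2},\qquad h_j^T(i)=\ip{w_j^T}{X_i}. \]
Thus $h_j^T(j)=1$, and $h_j^T$ vanishes on $T$. If $X_{T+j}$ is injective, then $h_j^T(i)$ is the entry of $c_{T+j}(i)$ indexed by $j$.

A \emph{pattern} is a pair $(S,\eps)$ with $\eps\in\{-1,1\}^S$. It is \emph{selectable} if $X_S$ is injective and $|\ip{c_S(j)}{\eps}|<1$ for all $j\notin S$. The set $S$ is \emph{irrepresentable} if all its patterns are selectable, that is, if $X_S$ is injective and
\[ \|c_S(j)\|_1<1\qquad\text{for all }j\notin S . \]
This is Tropp's Exact Recovery Condition, and the first part of the next lemma is implicit in \cite{Tropp}.

\begin{lem}\label{maxp}
Let $X_S$ be injective. Then $S$ is irrepresentable if and only if, for every nonzero $v$ in the span of $X_S$, the maximum of $|\ip v{X_j}|$ over $j\in[p]$ is attained only in $S$. Consequently, an intersection of irrepresentable sets is irrepresentable.
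\end{lem}

\begin{proof}
We have $\ip v{X_j}=\ip{c_S(j)}{X_S^tv}$, and $X_S^tv$ ranges over all nonzero vectors of $\R^S$. The second statement follows from the first.
\end{proof}

\subsection{Statistical viewpoint}

The following form of the results of \cite{Fuchs,ZY,Wai} shows that our lower bounds apply at every noise level and for every rule for choosing $\lambda$. It does not use the normalization of the columns.

\begin{lem}\label{kkt}
Let $\beta$ have the pattern $(S,\eps)$. If the pattern is selectable, the LASSO with $\lambda=\sqrt\sigma$ selects exactly with probability tending to one as $\sigma\to0$. Otherwise, for every $\sigma>0$, the probability that some $\lambda>0$ gives exact selection is at most $1/2$.
\end{lem}

\begin{proof}
If $X_S$ is not injective, a solution with support $S$ can be moved along $\ker X_S$, so it is not unique. If $X_S$ is injective, the only candidate is $\hat\beta_S=\beta_S+(X_S^tX_S)^{-1}(X_S^tz-\lambda\eps)$. Provided it has the signs $\eps$, it solves \eqref{lasso} if and only if
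\[ |\lambda\ip{c_S(j)}\eps+\ip{R_SX_j}z|\le\lambda\qquad(j\notin S), \]
and strict inequalities give uniqueness. This proves the first claim. Now let $|\ip{c_S(j)}\eps|\ge1$. If $R_SX_j\neq0$, the inequality fails for all $\lambda$ with probability at least $1/2$. If $R_SX_j=0$, it either fails or is an equality. In the latter case, the identity $X_j=X_Sc_S(j)$ allows us to move some weight to $j$ without changing the fit or the $\ell_1$ norm.
\end{proof}

\section{Two models for the design and a sketch of our main result}

Let $2\le s\le p$ and $0<\delta\le1/2$. Denote by $n^*(p,s,\delta)$ the least $n$ for which there is an $n\times p$ design such that at most a fraction $\delta$ of the sets of size $s$ fail to be irrepresentable. The identity matrix gives $n^*\le p$.

\subsection{The mixture model}

Split $[p]$ into $K$ clusters, each with at most $\lceil p/K\rceil$ elements. Let $e_1,\dots,e_{2K}$ be the standard basis of $\R^{2K}$ and let $\mathfrak s>0$. Draw the columns of cluster $k$ independently from $\mathcal N(e_{2k-1},\mathfrak s^2e_{2k}e_{2k}^t)$ and normalize them. This is the model of \cite{ACC} with rank one covariances. The columns lie on orthogonal circles, as in Lenz's classical configuration.

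\begin{prop}\label{up1}
We have $n^*(p,s,\delta)\le2\lceil s^2/(2\delta)\rceil$.
\end{prop}

\begin{proof}
Almost surely, no two columns are parallel. If $S$ meets each cluster at most once, then $X_S$ is orthonormal. For $j\notin S$, the vector $c_S(j)$ then has at most one nonzero entry, of modulus less than one. Two random distinct indices share a cluster with probability at most $1/K$. So the fraction of the other sets is at most $s^2/(2K)$.
\end{proof}

\subsection{A sparse model}

The second design is a random superimposed code, of the kind used in group testing \cite{KS}. It has $r=\lceil2\log(p/\delta)\rceil$ blocks of $15s$ rows. In each block, each column has a single nonzero entry $r^{-1/2}$, at an independent uniform position.

\begin{prop}\label{up2}
We have $n^*(p,s,\delta)\le15s\lceil2\log(p/\delta)\rceil$.
\end{prop}

\begin{proof}
Fix $S$ and $j\in[p]$. The variable $r\sum_{i\in S-j}\ip{X_i}{X_j}$ is binomial with mean at most $r/15$. It is at least $r/2$ with probability at most $(2e/15)^{r/2}\le\delta/p$. If this happens for no $j$, then $\|(X_S^tX_S)^{-1}\|_{1\to1}\le2$ and $\|X_S^tX_j\|_1<1/2$ for $j\notin S$, so $S$ is irrepresentable. Averaging over $S$ gives a suitable matrix.
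\end{proof}

\subsection{Main result}

These elementary constructions are essentially the best ones.

\begin{theo}\label{sketch}
Let $2\le s\le p$ and $\Phi=\min\{p,\,s\log p,\,s^2\}$.
\begin{enumerate}
\item We always have $c\,\Phi/\log s\le n^*(p,s,1/2)\le C\Phi$.
\item If $p\le s^a$, then $n^*(p,s,1/2)\ge c\,\Phi/a$.
\item If $\log p\ge s\log s$, then $n^*(p,s,1/2)\ge c\,\Phi$.
\item If $\log p\le s$, then $c\,\Phi\le n^*(p,s,1/p)\le C\Phi$.
\end{enumerate}
\end{theo}

The upper bounds were just proved. The lower bounds are special cases of Theorem \ref{main} below.

\section{General results and their proofs}

\subsection{More general results}

\subsubsection{Assumptions}
Let $2\le s\le p$ and $0\le\delta\le1/2$, with the convention $\log(1/0)=\infty$. We will use one of the following two assumptions.

\begin{ass}[All signs]\label{all}
At most a fraction $\delta$ of the sets of size $s$ fail to be irrepresentable.
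\end{ass}

\begin{ass}[Random signs]\label{rand}
For each $k\le s$, at most a fraction $\delta$ of the patterns of size $k$ fail to be selectable.
\end{ass}

\subsubsection{The general theorems}

\begin{theo}\label{main}
Under Assumption \ref{all},
\[ n\ \ge\ c\,\min\Big\{p,\ s^2,\ s\log\frac s\delta+\frac{s\log p}{\log s}\Big\}. \]
\end{theo}

\begin{theo}\label{signs}
Let $\nu=p^{-2}\sum_{i\ne j}\ip{X_i}{X_j}^2$. Under Assumption \ref{rand},
\[ n\ \ge\ c\,\min\Big\{p,\ s^2,\ s\Big(\log\frac1{s\delta}-40s\nu\Big)\Big\}. \]
\end{theo}

\begin{theo}\label{gauss}
Consider a sequence of problems with $s\to\infty$ and $s\le p/2$, in which $X$ has independent $\mathcal N(0,\Sigma)$ rows and $\Sigma$ is an arbitrary positive semidefinite matrix. Suppose that a uniform pattern of size $s$, independent of $X$, is selectable with probability tending to one. Then $n\ge(2-o(1))\,s\log p$.
\end{theo}

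\begin{rem}
With $\delta=0$, Theorem \ref{main} shows that exact selection on \emph{all} supports needs $n\ge c\min\{p,s^2\}$.
\end{rem}

\begin{rem}
Theorem \ref{signs} is a converse to the selection theorem of \cite{CP}. For $\delta\le1/p$, it gives $n\ge c\min\{s^2,s\log(p/s)\}$ as soon as $s\nu\le\log(p/s)/80$. Since $\nu\le\|X\|^2/p$, this restriction is much weaker than the condition $s\|X\|^2/p\le c/\log p$ of \cite{CP}, and it does not involve the coherence.
\end{rem}

\begin{rem}
The constant $2$ in Theorem \ref{gauss} is attained by $\Sigma=I$ \cite{Wai}; see also \eqref{law} below. So no covariance improves on independent entries. Before normalization, the mixture of \cite{ACC} with independent isotropic Gaussian centers is the case of a block diagonal $\Sigma$.
\end{rem}

Both assumptions imply $n\ge s$. Hence, in proving Theorems \ref{main} and \ref{signs}, we may and do assume that $p\ge8s$ and that $s$ exceeds a large absolute constant.

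\subsection{Preliminaries: reverse regressions and tilted supports}

Let $\cG$ be the family of sets all of whose subsets are irrepresentable. For $t\in(0,\infty]$, we say that $S$ is \emph{$t$-tame for $j$} if $j\notin S$, the matrix $X_{S+j}$ is injective, and
\[ \sum_{i\in S}a_i\,|h_j^{S-i}(i)|\le2\qquad\text{for all }a\in[0,1]^S\text{ with }\|a\|_2^2\le t . \]
A \emph{product law} with parameters $(q_i)$ is the law of a random set $T$ which contains each $i\in[p]$ independently with probability $q_i$. We write $P_q$ when all parameters are equal to $q$.

\begin{prop}\label{prel}
The following properties hold.
\begin{enumerate}
\item Under Assumption \ref{all}, for each $k\le s$, at most a fraction $8\delta/7$ of the sets of size $k$ lie outside $\cG$.
\item An irrepresentable set $S$ is $\infty$-tame for every $j\notin S$.
\item Let $m\ge0$. Suppose that the fraction of the patterns on $S$ that are not selectable is less than $11^{-8m-1}$. Then $X_S$ is injective, $\|c_S(i)\|_\infty\le1$ for all $i$, and $S$ is $t$-tame for every $j\notin S$ with $2\|X_S^tX_j\|_2^2+2t\le m$.
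\end{enumerate}
\end{prop}

\begin{prop}\label{tilt}
Let $0<q\le1/8$, $0<L\le1/q$ and $2L\le t\le\infty$. Let $W\subset[p]$ with $|W|\ge p/2$. There are product laws $Q_j$, $j\in W$, with the following properties.
\begin{enumerate}
\item The parameters $q_i$ of $Q_j$ lie in $[q,3/4]$, and $q_i=q$ for $i\notin W-j$. If $t=\infty$, then $\sum_i(q_i-q)\le L$.
\item Every product law $Q$ whose $i$-th parameter lies in $[q,q_i]$ for each $i$ satisfies, for every event $\mathcal F$,
\begin{equation}\label{change}
Q(\mathcal F)\le e^{2L}P_q(\mathcal F)^{1/2}.
\end{equation}
\item For each $j\in W$, let $\cE_j$ be a family of sets $T\not\ni j$ such that $X_{T+j}$ is injective and $\max_i|h_j^T(i)|\le1$. Put
\[ e_{ji}=Q_j\big(T\in\cE_j,\ i\notin T,\ T+i\text{ is not $t$-tame for }j\big). \]
If $Q_j(\cE_j)\ge1/4$ and $\sum_{i\in W-j}e_{ji}^2\le1/(Lq)$ for all $j\in W$, then $n\ge Lqp/608$.
\end{enumerate}
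\end{prop}

Both propositions are proved in Section \ref{check}.

\subsection{The bound at constant probability}

We show that Assumption \ref{all} implies
\begin{equation}\label{b1}
n\ge c\min\{p,\ s\log s\}.
\end{equation}
For $T\in\cG$, let $\partial T=\{i\notin T:\ T+i\notin\cG\}$, and let $\partial T=\emptyset$ for $T\notin\cG$. The family $\cG$ is closed under taking subsets. So a product law $Q$ satisfies the Margulis--Russo formula
\begin{equation}\label{russo}
\frac{\partial Q(\cG)}{\partial q_i}=-\frac{Q(i\in\partial T)}{1-q_i}.
\end{equation}
By the mean value theorem for $q\mapsto P_q(\cG)$, there is $q\in[\frac s{16p},\frac s{8p}]$ with
\begin{equation}\label{piv}
\sum_iP_q(i\in\partial T)\le16p/s .
\end{equation}
The set $W=\{i:\ P_q(i\in\partial T)\le32/s\}$ has at least $p/2$ elements. Since $P_q(|T|\le s)\ge7/8$, Proposition \ref{prel}(1) gives $P_q(\cG)\ge\frac78\cdot\frac37=\frac38$.

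Apply Proposition \ref{tilt} with $t=\infty$ and $L=\min\{p/s,\frac1{32}\log s\}$. Put
\[ \kappa=e^{2L}\sqrt{32/s}\le6s^{-7/16},\qquad D=s^{1/4}p/s . \]
By \eqref{change}, we have $Q(i\in\partial T)\le\kappa$ for all $i\in W$ and all product laws $Q$ between $P_q$ and $Q_j$. Integrating \eqref{russo} along the segment joining their parameters gives $Q_j(\cG)\ge3/8-4L\kappa$. Let
\[ \cE_j=\{T:\ j\notin T,\ T+j\in\cG,\ |\partial T|\le D\}. \]
On this family $|h_j^T|\le1$, because $T+j$ is irrepresentable. By \eqref{piv} and \eqref{change}, we have $Q_j(|\partial T|>D)\le4e^{2L}s^{-1/8}\le4s^{-1/16}$. The events $j\in T$ and $j\in\partial T$ have $Q_j$-probabilities $q\le1/64$ and at most $\kappa$. Hence, for large $s$,
\[ Q_j(\cE_j)\ge\tfrac38-4L\kappa-\tfrac1{64}-\kappa-4s^{-1/16}\ge\tfrac14 . \]
Finally, for $i\in W-j$, Proposition \ref{prel}(2) gives $e_{ji}\le Q_j(i\in\partial T,\ |\partial T|\le D)$. These numbers are at most $\kappa$ and their sum is at most $D$. So $\sum_ie_{ji}^2\le\kappa D$, and $Lq\kappa D\le L\kappa s^{1/4}\le1$. Proposition \ref{tilt}(3) yields $n\ge cLs$, which is \eqref{b1}.

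\subsection{The bounds at small failure probability}

\begin{lem}\label{small}
Let $q=s/(8p)$, $0<L\le\min\{p/s,s/8\}$ and $t\ge2L$. Suppose that a family $\cA$ of subsets of $[p]$ has the following properties.
\begin{enumerate}
\item[(a)] For each $k\le s$, at most a fraction $e^{-5L}/s$ of the sets of size $k$ lie outside $\cA$.
\item[(b)] If $S\in\cA$, then $X_S$ is injective and $\|c_S(i)\|_\infty\le1$ for all $i$.
\item[(c)] For at least $3p/4$ indices $j$, there is a family $\cB_j$ with $P_q(T\notin\cB_j)\le e^{-4L-5}$ such that $T+i$ is $t$-tame for $j$ whenever $T\in\cB_j$ and $j\notin T+i\in\cA$.
\end{enumerate}
Then $n\ge cLs$.
\end{lem}

\begin{proof}
Let $\mathcal F_i=\{T:\ i\notin T,\ |T|<s,\ T+i\notin\cA\}$. By (a), the average of $P_q(\mathcal F_i)$ over $i$ is at most $e^{-5L}/s$. Let $W$ be the set of indices which are as in (c) and satisfy $P_q(\mathcal F_i)\le4e^{-5L}/s$. Then $|W|\ge p/2$. Apply Proposition \ref{tilt}, with
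\[ \cE_j=\{T\in\cB_j:\ j\notin T,\ |T|<s,\ T+j\in\cA\}. \]
We have $P_q(|T|\ge s)\le(e/8)^s\le e^{-s}$. So \eqref{change} gives
\[ 1-Q_j(\cE_j)\le e^{-5/2}+q+e^{-s/4}+2s^{-1/2}\le3/4 . \]
For $i\in W-j$, we have $e_{ji}^2\le Q_j(\mathcal F_i)^2\le4e^{-L}/s$. The sum over $i$ is at most $4pe^{-L}/s\le1/(Lq)$, as required.
\end{proof}

Under Assumption \ref{all} with $\delta\le s^{-4}$, take $\cA=\cG$ and $t=\infty$, and let $\cB_j$ contain all sets. By Proposition \ref{prel}, the lemma applies with $L=\min\{\frac ps,\frac s8,\frac15\log\frac1{2s\delta}\}$. Using \eqref{b1} when $\delta>s^{-4}$, we obtain in all cases
\begin{equation}\label{b2}
n\ge c\min\{p,\ s^2,\ s\log(s/\delta)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{signs}]
Let $\Lambda=\log\frac1{s\delta}-40s\nu$. If $\Lambda\le500$, the bound $n\ge s$ suffices. Otherwise, put
\[ L=\min\{p/s,\ s/8,\ \Lambda/500\},\quad t=2L,\quad u=s\nu+4L+5,\quad m=2(u+1)+2t . \]
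Let $\cA$ be the family of sets satisfying the hypothesis of Proposition \ref{prel}(3). Then (b) holds. By Markov's inequality, the fraction of the sets of size $k\le s$ outside $\cA$ is at most
\[ \delta\,11^{8m+1}\le\delta\,e^{40s\nu+231L+233}\le e^{-5L}/s , \]
which is (a). Let $Z_j=\sum_{i\in T-j}\ip{X_i}{X_j}^2$ and $\cB_j=\{Z_j\le u\}$. Under $P_q$ with $q=s/(8p)$, the average of $\E Z_j$ over $j$ is $s\nu/8$. So $\E Z_j\le s\nu/2$ for at least $3p/4$ indices. As $Z_j$ is a sum of independent variables in $[0,1]$, these indices satisfy
\[ P_q(Z_j>u)\le e^{(e-1)\E Z_j-u}\le e^{-4L-5}. \]
Proposition \ref{prel}(3) now gives (c), and Lemma \ref{small} concludes.
\end{proof}

\subsection{The bound for very large $p$}

We show that Assumption \ref{all} implies
\begin{equation}\label{b3}
n\ge c\min\{s^2,\ s\log p/\log s\}.
\end{equation}
Together with \eqref{b2}, this will prove Theorem \ref{main}. The proof ends with a volume comparison, as in \cite{LN}, but it is carried out on dual vectors.

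Let $m=\lfloor s/3\rfloor$. We may assume $p\ge s^4$ and $n\le m^2/4000$. A list of indices is \emph{good} if its entries are distinct and form a set of $\cG$. Unless stated otherwise, random lists have independent uniform entries in $[p]$. By Proposition \ref{prel}(1), a random list of length $3m$ is good with probability at least $1/4$.

\subsubsection{Fixing a part of the support}
For a list $A$ of length $m$, call a list $B$ \emph{compatible} if the concatenation of $A$ and $B$ is good. We fix $A$ such that
\begin{gather}
\bP(\text{a random list of length $2m$ is compatible})\ge1/8,\label{A1}\\
\E_{i,j}\big[\mathbf 1\{(i,j)\text{ is compatible}\}\,|h_i^A(j)|\big]\le16/m.\label{A2}
\end{gather}
Such an $A$ exists. A random $A$ satisfies \eqref{A1} with probability at least $1/8$. The mean over $A$ of the left side of \eqref{A2} is at most $1/(m+1)$, because $\|c_{A+i}(j)\|_1<1$ and the entries of $(A,i)$ are exchangeable. So \eqref{A2} fails with probability at most $1/16$. From now on we write $w_i=w_i^A$ and $h_i=h_i^A$.

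\subsubsection{A convex body}
Call a pair \emph{bad} if it is not compatible. Let $V$ be the set of indices $i$ such that $(i,j)$ is bad for at most a fraction $3/m$ of the indices $j$. Take random indices $i_1,\dots,i_m,j_1,\dots,j_m$. The probability that no pair $(i_a,j_b)$ is bad is at least $1/8$ by \eqref{A1}, and at most $(|V|/p)^m+e^{-3}$. Hence $|V|\ge p/2$.

Let $\vartheta$ be the probability that a random pair is bad and lies in $V^2$. The number of such pairs among the $(i_a,j_b)$ has mean $m^2\vartheta$ and variance at most $m^2\vartheta+2m^3\vartheta\cdot3/m=7m^2\vartheta$. It vanishes with probability at least $1/8$. So $\vartheta\le56/m^2$ by Chebyshev's inequality, and a uniform pair of $V^2$ is bad with probability at most $224/m^2$.

Draw $4n+1$ independent uniform elements of $V$. The last one forms a bad pair with one of the others with probability at most $1/4$. Among their vectors $w_i$, choose a basis of their span with maximal volume, breaking ties uniformly. The last vector belongs to this basis with probability at most $1/4$. Otherwise, by Cramer's rule, it is a combination of at most $n$ of the others with coefficients in $[-1,1]$. We can therefore fix $U\subset V$ and $V'\subset V$ with $|V'|\ge p/4$ such that, for $\cK=\operatorname{conv}\{\pm w_l:\ l\in U\}$,
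\[ w_i\in n\cK\quad\text{and}\quad(i,l)\text{ is compatible}\qquad(i\in V',\ l\in U). \]
For distinct $i,j\in V'$, put $\ell(i,j)=2-h_i(j)-h_j(i)$. Both $1-h_i(j)$ and $1-h_j(i)$ are positive. We claim that
\begin{equation}\label{lip}
|\ip v{X_i-X_j}|\le2\,\ell(i,j)\qquad(v\in\cK).
\end{equation}
It suffices to take $v=w_l$. After exchanging $i$ and $j$ and changing the sign of $X_l$ if needed, we have $h_l(i)\ge|h_l(j)|$. Then $h_l(i)$ and $h_i(l)$ both lie in $[0,1]$. Let $\alpha$ and $\alpha'$ be the entries of $c_{A+i+l}(j)$ indexed by $i$ and $l$. We have
\[ |\alpha|+|\alpha'|\le1,\qquad h_i(j)=\alpha+\alpha'h_i(l),\qquad h_l(j)=\alpha h_l(i)+\alpha'. \]
Put $d=1-h_i(j)\le\ell(i,j)$. If $\alpha'\ge0$, then $\alpha+\alpha'\ge1-d$ and $h_l(j)\ge(\alpha+\alpha')h_l(i)\ge h_l(i)-d$. If $\alpha'<0$, then $\alpha\ge1-d$ and $\alpha'\ge-d$, so $h_l(j)\ge h_l(i)-2d$. This proves \eqref{lip}.

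\subsubsection{Many well conditioned lists}
Let $r=\lfloor2^{-18}m\rfloor$. In a compatible list $(i_1,i_2,\dots)$, call the position $a$ \emph{crowded} if $\sum_{b\ne a}|h_{i_b}(i_a)|>1/2$. A list of length $r$ is \emph{admissible} if it is compatible, has its entries in $V'$, and has no crowded position.

Take a random list of length $16r$. It is compatible with probability at least $1/8$. By \eqref{A2}, the expected number of crowded positions, counted on this event only, is at most $32(16r)^2/m\le r/32$. With probability at least $31/32$, the list has at least $2r$ entries in $V'$. So it has an admissible sublist with probability at least $1/16$. It follows that there are at least $2^{-16r-4}p^r\ge p^{r/2}$ admissible lists.

\subsubsection{Summing up}
Let $B=(i_1,\dots,i_r)$ be admissible. The matrix $(h_{i_b}(i_a))_{a,b}$ has an inverse of norm at most $2$ on $\ell_\infty^r$. So for $u\in[-1,1]^r$ there is a vector $v_B(u)$ in the span of the $w_{i_b}$, linear in $u$, with
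\[ \ip{v_B(u)}{X_{i_a}}=u_a\quad(a\le r),\qquad v_B(u)\in2rn\,\cK . \]
Let $u^1_a=\cos(\pi a/r)$, $u^2_a=\sin(\pi a/r)$ and $Y_B=(v_B(u^1),v_B(u^2))$.

Suppose that two admissible lists $B$ and $B'$ have different entries $i$ and $j$ at position $a$. Put $u=u^1_au^1+u^2_au^2$ and $\gamma=2/r^2$. Then $u_a=1$, and $|u_b|\le\cos(\pi/r)\le1-2\gamma$ for $b\ne a$. The vector $v_B(u)-\gamma w_i$ lies in the span of $X_{A\cup B}$, and its inner products with these columns have modulus at most $1-\gamma$. By Lemma \ref{maxp}, the same bound holds for $X_j$. This gives $\ip{v_B(u)}{X_i-X_j}\ge\gamma(1-h_i(j))$. Adding the corresponding inequality for $B'$, we get
\[ \ip{v_B(u)-v_{B'}(u)}{X_i-X_j}\ge\gamma\,\ell(i,j)>0 . \]
By \eqref{lip}, we have $v_B(u)-v_{B'}(u)\notin\frac\gamma4\cK$, and so $Y_B-Y_{B'}\notin\frac\gamma8(\cK\times\cK)$. The sets $Y_B+\frac\gamma{16}(\cK\times\cK)$ are therefore disjoint. Comparing volumes in the span of $\cK\times\cK$ gives
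\[ p^{r/2}\le(1+16r^3n)^{2n}\le s^{10n}. \]
This proves \eqref{b3} and Theorem \ref{main}. \qed

\subsection{The bound for Gaussian rows}

We now prove Theorem \ref{gauss}. In this subsection, $R_T$, $w_i^T$ and $h_i^T$ refer to the columns $\xi_j$ of $\Sigma^{1/2}$. The hypothesis implies that $n\ge s$ eventually, and that $\Sigma_{SS}$ is invertible for a fraction $1-o(1)$ of the supports. We only consider such supports.

\subsubsection{Reduction to the covariance}
For a pattern $\bS=(S,\eps)$, let
\[ F_\bS=\{v:\ \ip v{\xi_i}=\eps_i\ \ (i\in S),\quad|\ip v{\xi_j}|<1\ \ (j\notin S)\}. \]
These convex sets are pairwise disjoint. Let $v_\bS$ be the vector in the span of $(\xi_i)_{i\in S}$ satisfying the equalities. Put $\Omega=\Sigma_{SS}^{-1}$ and $E_\bS=\|v_\bS\|_2^2=\eps^t\Omega\eps$.

Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. The matrix $GR_S$ is independent of $X_S$. Moreover, $\eps^t(X_S^tX_S)^{-1}\eps$ has the law of $E_\bS/\chi^2$, where $\chi^2$ has $n-s+1$ degrees of freedom \cite[Theorem 3.2.12]{Muir}. Hence, as in \cite{Wai},
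\begin{equation}\label{law}
\bP(\bS\text{ is selectable})=\bP\big(v_\bS+\sqrt{E_\bS/\chi^2}\,R_Sg\in F_\bS\big),
\end{equation}
where $g\sim\mathcal N(0,I_p)$ is independent of $\chi^2$. Call $\bS$ \emph{likely} if this probability is at least $3/4$. A fraction $1-o(1)$ of the patterns of size $s$ are likely. For a likely pattern, the symmetry of $g$ and convexity give $v_\bS\in F_\bS$. Fix $\eta\in(0,1/4)$. Since $\bP(\chi^2>(1+\eta)n)\to0$, convexity also gives, eventually,
\begin{equation}\label{half}
\bP(v_\bS+\tau R_Sg\in F_\bS)\ge\tfrac12\qquad\text{if $\bS$ is likely and }\tau^2\le\frac{E_\bS}{(1+\eta)n}.
\end{equation}

\subsubsection{A pattern with many close extensions}
Generate $\bS$ from a uniform pattern $\bT$ on a set $T$ of size $s-1$, a uniform index $i\notin T$ and a uniform sign $\eps_i$. With $f_i=\ip{v_\bT}{\xi_i}$, we have
\[ v_\bS=v_\bT+(\eps_i-f_i)w_i^T,\qquad E_\bS=E_\bT+(\eps_i-f_i)^2\,\Omega_{ii},\qquad\Omega_{ii}=\|w_i^T\|_2^2 . \]
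With probability $1-o(1)$, both signs at $i$ give likely patterns. The index $i$ is the only one with this property with probability at most $1/(p-s+1)$. If $j$ is another one, the relations $v_\bS\in F_\bS$ for the four extensions give
\[ |f_j-h_i^T(j)f_i|<1-|h_i^T(j)|,\qquad|f_i-h_j^T(i)f_j|<1-|h_j^T(i)| . \]
These inequalities force $\max\{|f_i|,|f_j|\}<1$. Thus $|f_i|<1$ with probability $1-o(1)$.

Given $S$, the variable $E_\bS$ has mean $\operatorname{tr}\Omega$ and second moment at most $3(\operatorname{tr}\Omega)^2$. By the Paley--Zygmund inequality, $E_\bS\ge(1-\eta)\operatorname{tr}\Omega$ with probability at least $\eta^2/3$. Independently of the signs, $\Omega_{ii}\le(1+\eta)\operatorname{tr}\Omega/s$ with probability at least $\eta/2$. Since $E_\bT\ge E_\bS-4\Omega_{ii}$ when $|f_i|<1$, the event
\begin{equation}\label{energy}
E_\bT\ge(1-3\eta)\,s\,\Omega_{ii}
\end{equation}
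has probability at least $\eta^3/6-o(1)$. It does not involve $\eps_i$. So we can eventually fix a pattern $\bT$ with at least $\eta^3p/13$ likely extensions $(i,\eps_i)$ that satisfy \eqref{energy} and $\eps_if_i\ge0$.

\subsubsection{Summing up}
We use disjoint normal prisms over the facets of a polyhedron, as in Nazarov's work on Gaussian perimeter \cite{Naz}. Let $\tau^2=E_\bT/((1+\eta)n)$ and $Y=v_\bT+\tau R_Tg$. For each of the extensions above, consider the event
\[ \eps_i\ip Y{\xi_i}>1\qquad\text{and}\qquad v_\bS+\tau R_Sg\in F_\bS . \]
On this event, $v_\bS+\tau R_Sg$ is the projection of $Y$ onto the half-space $\eps_i\ip v{\xi_i}\le1$ of the affine space $v_\bT+\operatorname{range}R_T$. It is therefore also the projection of $Y$ onto the smaller convex set $\max_j|\ip v{\xi_j}|\le1$ of that space. Since the sets $F_\bS$ are disjoint, so are the events.

The two conditions in each event are independent. The second has probability at least $1/2$ by \eqref{half}, as $E_\bT\le E_\bS$. The first has probability at least $\bP(\mathcal N(0,1)>u)$, where $u^2=\frac{(1+\eta)n}{(1-3\eta)s}$, because $(1-\eps_if_i)\sqrt{\Omega_{ii}}/\tau\le u$. Hence
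\[ \eta^3p\ \bP(\mathcal N(0,1)>u)\le26 , \]
and $u^2\ge(2-o(1))\log p$. Since $\eta$ is arbitrary, the theorem follows. \qed

\section{Checking the preliminary properties}\label{check}

\subsection{Control of the subsets of a support}

We prove Proposition \ref{prel}(1). Let $N$ be the number of sets of size $s-1$ that are not irrepresentable. By Lemma \ref{maxp}, each of them is contained in at most one irrepresentable set of size $s$. Counting its other extensions gives $N(p-s)\le s\delta\binom ps$. By the same lemma, if $S$ and all the sets $S-i$ are irrepresentable, then $S\in\cG$. So the number of sets of size $s$ outside $\cG$ is at most
\[ \delta\binom ps+N\le\frac{\delta p}{p-s}\binom ps\le\frac{8\delta}7\binom ps . \]
The bound for smaller sizes follows because $\cG$ is closed under taking subsets.

\subsection{Control of the reverse regressions}

This is where the normalization of the columns is used.

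\begin{lem}\label{rev}
Let $X_S$ be injective, let $j\notin S$, and put $\rho=X_S^tX_j$. If $\ip{c_S(j)}b<1$ for all $b\in[-1,1]^S$ with $\|b\|_2^2\le2\|\rho\|_2^2+2t$, then $S$ is $t$-tame for $j$.
\end{lem}

\begin{proof}
Write $\alpha=c_S(j)$. Taking $b=\rho$ gives $\|R_SX_j\|_2^2=1-\ip\alpha\rho>0$, so $X_{S+j}$ is injective. Let $\Omega$ be the inverse of its Gram matrix. For $i\in S$, block inversion gives
\begin{gather*}
\alpha_i=-\Omega_{ij}/\Omega_{jj},\qquad h_j^{S-i}(i)=-\Omega_{ij}/\Omega_{ii},\\
1/\Omega_{jj}=1-\ip\alpha\rho,\qquad1/\Omega_{ii}=\|R_{S-i+j}X_i\|_2^2\le1-\rho_i^2\le2(1-|\rho_i|).
\end{gather*}
Therefore
\[ |h_j^{S-i}(i)|\le\frac{2|\alpha_i|(1-|\rho_i|)}{1-\ip\alpha\rho}. \]
Let $a\in[0,1]^S$ with $\|a\|_2^2\le t$. The vector $b_i=\rho_i+\operatorname{sgn}(\alpha_i)a_i(1-|\rho_i|)$ is allowed in the hypothesis. It gives $\sum_ia_i|\alpha_i|(1-|\rho_i|)<1-\ip\alpha\rho$, and the lemma follows.
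\end{proof}

Proposition \ref{prel}(2) is the case $t=\infty$. For part (3), we use Montgomery-Smith's block argument \cite{MS} in the following form: if $\alpha\in\R^S$, $b\in[-1,1]^S$ and $\eps$ is uniform, then
\begin{equation}\label{ms}
\bP\big(\ip\alpha\eps\ge\ip\alpha b\big)\ge11^{-8\|b\|_2^2-1}.
\end{equation}
To see this, make a block of each coordinate with $b_i^2>1/8$. Group the others greedily into blocks $I$ with $\|b_I\|_2^2\le1/4$, all but at most one of which have $\|b_I\|_2^2>1/8$. There are at most $8\|b\|_2^2+1$ blocks. On a block of the first kind, $\alpha_i\eps_i\ge\alpha_ib_i$ with probability at least $1/2$. On the others, the Paley--Zygmund inequality and symmetry give $\ip{\alpha_I}{\eps_I}\ge\|\alpha_I\|_2/2\ge\ip{\alpha_I}{b_I}$ with probability at least $3/32>1/11$. Independence proves \eqref{ms}.

Let $S$ be as in Proposition \ref{prel}(3). More than half of its patterns are selectable. So $X_S$ is injective and, for each coordinate, two selectable patterns differ only in that coordinate. This gives $\|c_S(i)\|_\infty\le1$. By \eqref{ms}, we have $\ip{c_S(j)}b<1$ whenever $j\notin S$, $b\in[-1,1]^S$ and $\|b\|_2^2\le m$. Lemma \ref{rev} completes the proof of Proposition \ref{prel}.

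\subsection{Control of the tilted laws}

We prove parts (1) and (2) of Proposition \ref{tilt}. Put $\theta=Lq\le1$ and fix $j\in W$. For $g\in[0,1]^{W-j}$, let $Q^g$ be the product law with $q_i=q+\theta g_i/2$ for $i\in W-j$, and $q_i=q$ otherwise. Define
\[ \Psi_i(g)=\E_{Q^g}\Big[\mathbf 1\{i\notin T,\ T+i\text{ is $t$-tame for }j\}\,\min\{1,|h_j^T(i)|\}\Big]. \]
The map $\Psi$ is continuous from the cube $[0,1]^{W-j}$ to itself. By Brouwer's theorem it has a fixed point $g$, and we take $Q_j=Q^g$.

Let $a\in[0,1]^p$ vanish outside $W-j$, and let $S$ have the law $Q_j$. Since $Q_j(\{T+i\})=\frac{q_i}{1-q_i}Q_j(\{T\})$ for $i\notin T$, we have
\begin{align}
\sum_ia_iq_ig_i&\le\E\Big[\mathbf 1\{S\text{ is $t$-tame for }j\}\sum_{i\in S}a_i|h_j^{S-i}(i)|\Big]\nonumber\\
&\le2\,\E\max\Big\{1,\frac{\|a_S\|_2}{\sqrt t}\Big\}\le2+\frac2t\sum_iq_ia_i^2 .\label{mecke}
\end{align}
Take $a_i=\theta g_i/(2q_i)$. Using $q_i\ge q$ and $t\ge2L$, we obtain $\frac\theta2\|g\|_2^2\le2+\frac\theta4\|g\|_2^2$, that is,
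\begin{equation}\label{gl2}
\|g\|_2^2\le8/\theta .
\end{equation}
If $t=\infty$, then \eqref{mecke} with $a_i=1$ on $W-j$ gives $q\sum_ig_i\le2$. So $\sum_i(q_i-q)\le L$, and part (1) holds. For $Q$ as in part (2),
\[ \E_{P_q}\Big(\frac{dQ}{dP_q}\Big)^2\le\prod_i\Big(1+\frac{(q_i-q)^2}{q(1-q)}\Big)\le\exp\Big(\frac{2\theta}{q(1-q)}\Big)\le e^{4L}. \]
The Cauchy--Schwarz inequality gives \eqref{change}.

\subsection{Control of the rank}

We prove Proposition \ref{tilt}(3) by comparing a trace with a Frobenius norm, as in \cite{Alon}. For $i,j\in W$, let
\[ H_{ji}=\E_{Q_j}\big[\mathbf 1_{\cE_j}(T)\,h_j^T(i)\big]=\big\langle\E_{Q_j}[\mathbf 1_{\cE_j}(T)\,w_j^T],\ X_i\big\rangle . \]
The matrix $H$ has rank at most $n$. Its diagonal entries are $Q_j(\cE_j)\in[1/4,1]$. For $i\ne j$, the sets $T\ni i$ contribute nothing, and $|H_{ji}|\le g_i+e_{ji}$, where $g$ is the fixed point associated with $j$. By \eqref{gl2}, each row of $H$ has squared norm at most $1+16/\theta+2/\theta\le19/\theta$. Hence
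\[ (|W|/4)^2\le(\operatorname{tr}H)^2\le n\|H\|_F^2\le19\,n|W|/\theta , \]
and $n\ge\theta|W|/304\ge Lqp/608$. \qed

\section{Conclusion}

We have compared all designs with unit columns for exact selection by the LASSO, with all signs on most supports. When $p$ is polynomial in $s$, clusters cannot reduce the order of the number of observations. When $\log p\ge s\log s$, a mixture design with orthogonal clusters is optimal up to a constant. Among designs with independent centered Gaussian rows, no covariance lowers the threshold $2s\log p$ for random supports and signs.

Two gaps remain. At constant failure probability and for $\log s\ll\log p\ll s\log s$, our bounds differ by a factor of up to $\log s$. For random signs and deterministic designs, Theorem \ref{signs} is informative only if the failure probability is well below $1/s$ and the mean square correlation $\nu$ is not too large. We do not know whether these two restrictions can be removed.

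\end{document}
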